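\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools, amssymb, amsthm, booktabs}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{thmagain}{Theorem}
\newtheorem*{propagain}{Proposition}
\newtcolorbox[auto counter]{takeaway}{colback=black!5, colframe=black!85,
  fonttitle=\bfseries\small, title={Takeaway~\thetcbcounter}}

\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\ba}{\mathbf a}
\newcommand{\bx}{\mathbf x}

\title{One Gaussian Maximum: A Short Regret Proof for\\
KL-Regularized Thompson Sampling via Action Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

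\maketitle

\begin{abstract}
Regret bounds explain why sampling from a posterior is a good way to explore. Menet, Krause, and Rahimi (2026) showed that KL-regularized Thompson sampling with a Gaussian prior on a finite action set $\cA$ has Bayesian soft regret $\mathcal O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximal information gain. We give a simpler proof. To each of the $|\cA|^T$ action sequences we attach one centered Gaussian variable of variance $\mathcal O(\gamma_T)$. The regret equals the expectation of the variable attached to the sequence that is played, so the textbook bound on a maximum of Gaussians, used once, gives the theorem. The argument needs no confidence bounds, no tail integration, and no Cauchy--Schwarz inequality. It keeps the original hypotheses and lowers the factor $1+\sqrt{2\log(2|\cA|)+2}$ to $\sqrt{2\log|\cA|}$, which is asymptotically sharp.
\end{abstract}

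\section{Introduction}

Thompson sampling explores by acting on a random draw from the posterior over rewards \citep{thompson1933}. When the policy is a language model, it is natural to add a Kullback--Leibler (KL) penalty that keeps it near a reference model. \citet[Theorem~1]{poets} bound the regret of this regularized algorithm by $\mathcal O(\sqrt{T\gamma_T})$, and use the bound to motivate their policy ensemble method POETS.

Their proof bounds the regret one round at a time, as does the shortest proof we know for the unregularized algorithm \citep{takeno2024}. This creates an obstacle. The information gain controls the posterior variances of the actions that are \emph{played}, whereas the textbook bound on a Gaussian maximum pays for the \emph{largest} variance among all actions. Both proofs therefore standardize each coordinate and prove a second-moment bound for the selected one. They then use Cauchy--Schwarz to separate that coordinate from its random standard deviation and to combine the rounds.

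The obstacle disappears if we maximize over whole action sequences. The information gain bounds the total variance along \emph{every} sequence, so the textbook bound applies as it stands. This note makes three contributions:

\begin{enumerate}
    \item We write the cumulative soft regret as the expected value, at the played sequence, of a single centered Gaussian process indexed by $\cA^T$ (Proposition~\ref{prop:identity}).
    \item We deduce the theorem of \citet{poets}, in its detailed form and with a smaller constant (Theorem~\ref{thm:main}). The proof uses Gaussian conditioning, the Gaussian entropy and moment generating function, the chain rule, and Jensen's inequality.
    \item We check that no smaller constant works for all instances (Proposition~\ref{prop:sharp}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Setting}
The action set $\cA$ is finite. The reward vector $r\in\mathbb R^{\cA}$ has prior $\cN(\mu,K)$, where $K$ may be singular and $K(a,a)\le 1$ for all $a$. In round $t$ the learner plays $a_t$ and observes $y_t=r(a_t)+\varepsilon_t$, with independent noise $\varepsilon_t\sim\cN(0,\eta_t^2)$ and $0<\eta_t\le\eta$.\footnote{Excluding $\eta_t=0$ loses nothing. With a noiseless round, either $\gamma_T=\infty$, or $r$ is deterministic and the regret is zero.} The history is $\cH_t:=(a_1,y_1,\dots,a_t,y_t)$.

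\paragraph{KL-regularized Thompson sampling}
Fix a reference policy $\pi_{ref}$ and $\beta\ge0$. For a distribution $\pi$ on $\cA$ and $f\in\mathbb R^{\cA}$, put
\[
    J(\pi,f):=\langle\pi,f\rangle-\beta D_{KL}(\pi\,\|\,\pi_{ref}).
\]
In round $t$ the algorithm draws $\tilde r_t$ from the posterior of $r$ given $\cH_{t-1}$, sets $\pi_t:=\arg\max_\pi J(\pi,\tilde r_t)$, and draws $a_t\sim\pi_t$. Both draws use fresh randomness. If $\beta=0$, the penalty is omitted and ties are broken by a fixed order on $\cA$. The Bayesian soft regret is
\[
    R_T:=\sum_{t=1}^T\E\big[\max_\pi J(\pi,r)-J(\pi_t,r)\big].
\]
All terms are integrable, since the penalty is bounded on the policies where it is finite.

\paragraph{Posterior covariances depend only on the actions}
Call $\bx=(x_1,\dots,x_T)\in\cA^T$ a \emph{path}, and let $y_t^{\bx}:=r(x_t)+\varepsilon_t$. By Gaussian conditioning, $r$ given $y^{\bx}_{1:t-1}$ is Gaussian with a nonrandom covariance $K_t^{\bx}$, where
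\[
    K_1^{\bx}=K,\qquad
    K_{t+1}^{\bx}=K_t^{\bx}-\frac{K_t^{\bx}(\cdot,x_t)\,K_t^{\bx}(x_t,\cdot)}{K_t^{\bx}(x_t,x_t)+\eta_t^2}.
\]
Thus $K_t^{\bx}$ depends only on $x_1,\dots,x_{t-1}$, and its diagonal entries lie in $[0,1]$. The same update holds along the played path $\ba:=(a_1,\dots,a_T)$, because $a_t$ is independent of $r$ given $\cH_{t-1}$. The learner's posterior in round $t$ is therefore $\cN(\mu_t,K_t^{\ba})$, with $\mu_t:=\E[r\mid\cH_{t-1}]$.

\paragraph{Notation}
Logarithms are natural. The maximal information gain \citep{srinivas2010} and the noise constant are
\[
    \gamma_T:=\max_{\bx\in\cA^T}I(r;y^{\bx}_{1:T}),\qquad C_\eta:=\frac{2}{\log(1+\eta^{-2})}.
\]

\section{Method}

The idea is to \emph{draw the sampling noise of all rounds in advance}. Let $g_1,\dots,g_T$ be standard Gaussian vectors in $\mathbb R^{\cA}$, independent of each other and of all other sources of randomness. The regret depends only on the law of the algorithm, so we may take its posterior samples to be
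\begin{equation}\label{eq:sample}
    \tilde r_t=\mu_t+(K_t^{\ba})^{1/2}g_t.
\end{equation}
The perturbation $(K_t^{\ba})^{1/2}g_t$ depends on the history only through the actions. We can therefore evaluate it on any path, whether or not that path is played.

\begin{defn}[Path score]
    The score of a path $\bx\in\cA^T$ is
    \[
        X(\bx):=\sum_{t=1}^T\big((K_t^{\bx})^{1/2}g_t\big)(x_t).
    \]
\end{defn}

\begin{prop}[Regret identity]\label{prop:identity}
    $R_T=\E[X(\ba)]$.
\end{prop}

For a fixed path, $X(\bx)$ is a linear function of $g_1,\dots,g_T$ and hence a centered Gaussian. The score $X(\ba)$ can have positive mean only because the algorithm chooses its path after looking at the perturbations. Appendix~\ref{sec:proofs} contains the proofs of all statements.

\begin{takeaway}
    The soft regret is the selection bias from choosing one of $|\cA|^T$ centered Gaussians. The regularizer affects only which one is chosen.
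\end{takeaway}

\section{Theory}

Every path score has variance at most $C_\eta\gamma_T$. The expected maximum of $N$ centered Gaussians of variance at most $v$ is at most $\sqrt{2v\log N}$, however they are correlated. Taking $N=|\cA|^T$ gives the main result.

\begin{thm}\label{thm:main}
    In the setting of Section~\ref{sec:prelim}, for all $T\ge1$, $\beta\ge0$, and $\pi_{ref}$,
    \begin{equation}\label{eq:main}
        R_T\le\sqrt{2\log|\cA|}\cdot\sqrt{C_\eta T\gamma_T}.
    \end{equation}
\end{thm}

The detailed version of Theorem~1 in \citet{poets} is \eqref{eq:main} with $\sqrt{2\log|\cA|}$ replaced by the larger factor $\zeta=1+\sqrt{2\log(2|\cA|)+2}$. Their statement also recalls the known estimate $\gamma_T\in\mathcal O(d\log T)$ for rewards that are linear in $d$ features. For completeness, we prove it as Lemma~\ref{lem:linear}.

Table~\ref{tab:comparison} shows where the proof is simpler. It keeps two standard steps, probability matching and the bound on the sum of variances, and we prove both. Everything else is replaced by the single line \eqref{eq:max}.

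\begin{table}[ht]
    \centering\small
    \caption{Steps used to prove $R_T\le c\sqrt{C_\eta T\gamma_T}$, and the resulting factor $c$.}
    \label{tab:comparison}
    \medskip
    \begin{tabular}{lccc}
        \toprule
        & \citet{poets} & \citet{takeno2024} & This note\\
        \midrule
        Probability matching & yes & yes & yes\\
        Sum of variances $\le C_\eta\gamma_T$ & yes & yes & yes\\
        Standardization of coordinates & yes & yes & no\\
        Tail bound uniform over actions & yes & yes & no\\
        Second moment from the tail bound & yes & yes & no\\
        Cauchy--Schwarz & yes & yes & no\\
        Exponential moment bound \eqref{eq:max} & no & no & yes\\
        \midrule
        Stated for $\beta>0$ & yes & no & yes\\
        Factor $c$ & $\zeta$ & $\sqrt{2+2\log(|\cA|/2)}$ & $\sqrt{2\log|\cA|}$\\
        \bottomrule
    \end{tabular}
\end{table}

Maximizing over all paths may look wasteful. The next statement, which is not used in the proof of Theorem~\ref{thm:main}, shows that it loses nothing in the worst case.

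\begin{prop}[Sharpness of the constant]\label{prop:sharp}
    Fix $T$ and $\eta$. Let $r\sim\cN(0,\mathrm{Id})$, $\eta_t=\eta$, and $\beta=1/\log|\cA|$, and let $\pi_{ref}$ be uniform. Then the ratio of the two sides of \eqref{eq:main} tends to $1$ as $|\cA|\to\infty$.
\end{prop}

\begin{takeaway}
    In the regret bound, $C_\eta\gamma_T$ bounds the variance of a path and $T\log|\cA|$ is the logarithm of the number of paths.
\end{takeaway}

\section{Related work}

\subsection{Thompson sampling with Gaussian priors}
The bound on the sum of posterior variances is due to \citet[Lemmas~5.3 and~5.4]{srinivas2010}, and our display \eqref{eq:variance} is their argument. \citet{russo2014} combine it with probability matching and confidence bounds to analyze Thompson sampling. They also point out that the posterior covariance is a deterministic function of the actions. \citet{takeno2024} remove a factor $\sqrt{\log T}$ from that analysis. They start from the one-round identity \eqref{eq:round} for $\beta=0$, and continue with the steps in Table~\ref{tab:comparison}. Our contribution is to read the sum of these identities as one Gaussian process on $\cA^T$ and to bound it in one step. We are not aware of an earlier proof that does so.

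\subsection{Gaussian maxima and selection bias}
The exponential moment proof of the maximal inequality is classical \citep[Section~2.5]{boucheron2013}, and applying it to all paths of a tree is the usual first-moment bound for branching random walks. Writing a Thompson sample as a perturbed mean is also standard \citep{abeille2017}. \citet{russozou2016} bound selection bias by mutual information. In a similar spirit, \citet{odonoghue2021} bound the regret of each round through cumulant generating functions, and \citet{tosfit} combine their variational policy with the information gain. For that unregularized policy they already obtain the constant in \eqref{eq:main}, with an average policy entropy in place of $\log|\cA|$. This route bounds each round by a sum of products of standard deviations and entropy terms, which must then be separated. Path scores avoid that step because they share one deterministic variance bound.

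\subsection{Regularized posterior sampling}
The theorem reproved here is due to \citet{poets}, as is the observation, which we reuse, that the penalty cancels after probability matching. \citet{pedramfar2026} study the same sampling rule for bounded reward classes. Using confidence sets, they obtain a bound independent of the regularization strength, and also bounds logarithmic in $T$ for standard models when that strength is fixed.

\section{Conclusion}
The Bayesian soft regret of KL-regularized Thompson sampling is at most the expected maximum of $|\cA|^T$ centered Gaussians, each of variance at most $C_\eta\gamma_T$. This proves the $\mathcal O(\sqrt{T\gamma_T})$ bound without estimating the regret of any single round.

\textbf{Limitations \& Future Work:}
Like the original theorem, ours concerns exact posterior sampling and gives no guarantee for the POETS ensemble. The bound is uniform in $\beta$ and does not capture faster rates under strong regularization. The proof relies on posterior covariances that do not depend on the observed values. It would be interesting to find an analogue of the path score for non-Gaussian models, where this property generally fails.

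\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof sketch}
The true reward and the posterior sample have the same optimal value in expectation. The regret of a round is therefore the expected amount by which the sample exceeds the posterior mean at the played action. These amounts add up to the score of the played path. Each fixed path has a Gaussian score whose variance is controlled by its information gain, and the exponential of the played score is at most the sum of the exponentials of all scores.

\subsection{Formal proofs}

\begin{propagain}[Proposition~\ref{prop:identity}, restated]
    $R_T=\E[X(\ba)]$.
\end{propagain}

\begin{proof}
Given $\cH_{t-1}$, the vectors $r$ and $\tilde r_t$ have the same law, so $\E[\max_\pi J(\pi,r)]=\E[J(\pi_t,\tilde r_t)]$. Given $\cH_{t-1}$, the vector $r$ also has mean $\mu_t$ and is independent of $\pi_t$, so $\E[J(\pi_t,r)]=\E[J(\pi_t,\mu_t)]$. Subtracting cancels the penalty, and $a_t\sim\pi_t$ gives
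\begin{equation}\label{eq:round}
    \E\big[\max_\pi J(\pi,r)-J(\pi_t,r)\big]
    =\E\big[\langle\pi_t,\tilde r_t-\mu_t\rangle\big]
    =\E\big[(\tilde r_t-\mu_t)(a_t)\big].
\end{equation}
Insert \eqref{eq:sample} and sum over $t$.
\end{proof}

\begin{thmagain}[Theorem~\ref{thm:main}, restated]
    $R_T\le\sqrt{2\log|\cA|}\cdot\sqrt{C_\eta T\gamma_T}$.
\end{thmagain}

\begin{proof}
Fix a path $\bx$ and put $s_t:=K_t^{\bx}(x_t,x_t)\in[0,1]$. The summands of $X(\bx)$ are independent with laws $\cN(0,s_t)$, so $X(\bx)$ is a centered Gaussian with variance
\begin{equation}\label{eq:variance}
    \sum_{t=1}^T s_t
    \le C_\eta\sum_{t=1}^T\tfrac12\log\Big(1+\frac{s_t}{\eta_t^2}\Big)
    =C_\eta\,I(r;y^{\bx}_{1:T})
    \le C_\eta\gamma_T.
\end{equation}
The first inequality uses $\eta_t\le\eta$ and the concavity bound $s\log(1+\eta^{-2})\le\log(1+s\eta^{-2})$ for $s\in[0,1]$. The equality is the chain rule for mutual information: $y_t^{\bx}$ is Gaussian with variance $s_t+\eta_t^2$ given $y^{\bx}_{1:t-1}$, and with variance $\eta_t^2$ when $r$ is given as well.

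For $\lambda>0$, Proposition~\ref{prop:identity}, Jensen's inequality, and \eqref{eq:variance} yield
\begin{equation}\label{eq:max}
    e^{\lambda R_T}
    \le\E\big[e^{\lambda X(\ba)}\big]
    \le\sum_{\bx\in\cA^T}\E\big[e^{\lambda X(\bx)}\big]
    \le|\cA|^T e^{\lambda^2C_\eta\gamma_T/2}.
\end{equation}
The middle step holds pointwise, however $\ba$ depends on the scores. Thus $R_T\le T\log|\cA|/\lambda+\lambda C_\eta\gamma_T/2$, and the infimum over $\lambda>0$ is the claimed bound.
\end{proof}

This completes the proof of the regret bound. The rest of the appendix proves the two side statements.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here the penalty lies in $[0,1]$. Hence $\max_\pi J(\pi,r)\ge\max_a r(a)-1$ and $\E[J(\pi_t,r)]\le\E[\langle\pi_t,\mu_t\rangle]\le\E\|\mu_t\|_2$. The matrix $K_t^{\ba}$ differs from the identity in at most $t-1$ diagonal entries, so the law of total variance gives $\E\|\mu_t\|_2^2=\E\operatorname{tr}(\mathrm{Id}-K_t^{\ba})\le T$. Also $C_\eta\gamma_T\le T$, by the equality in \eqref{eq:variance} with $\eta_t=\eta$ and $s_t\le1$. Together with Theorem~\ref{thm:main}, this shows
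\[
    T\Big(\E\big[\max_a r(a)\big]-1-\sqrt T\Big)
    \le R_T
    \le\sqrt{2\log|\cA|}\cdot\sqrt{C_\eta T\gamma_T}
    \le T\sqrt{2\log|\cA|}.
\]
The expected maximum of $N$ independent standard Gaussians is $(1+o(1))\sqrt{2\log N}$ as $N\to\infty$ \citep[Chapter~2]{boucheron2013}, so the ratio of the outer terms tends to $1$.
\end{proof}

\subsection{Lemma for linear rewards}

\begin{lem}[cf.\ \citealp{srinivas2010}]\label{lem:linear}
    Suppose that $r$ is linear in $d$ features, so that $\operatorname{rank}K\le d$, and that $\eta_t\ge\eta_0>0$ for all $t$. Then $\gamma_T\le\frac d2\log(1+T/\eta_0^2)\in\mathcal O(d\log T)$.
\end{lem}

\begin{proof}
For a path $\bx$, the Gaussian entropy formula gives $I(r;y^{\bx}_{1:T})=\frac12\log\det(\mathrm{Id}+M)$, where $M_{st}:=K(x_s,x_t)/(\eta_s\eta_t)$. The matrix $M$ is positive semidefinite and has at most $d$ nonzero eigenvalues. Each is at most $\operatorname{tr}M\le T/\eta_0^2$.
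\end{proof}

The lower bound on the noise is implicit in \citet{poets}, who quote this estimate from the constant-noise setting of \citet{srinivas2010}. It cannot be dropped: a single action of unit prior variance with $\eta_t=e^{-t}$ has $\gamma_T\ge T$. Theorem~\ref{thm:main} does not use it.

\end{document}
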